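# Near-Optimal Sampling Data Structures for Tensor Products in Turnstile Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the space needed to sample an entry of $(A_1\otimes\cdots\otimes A_q)x$ when the $n\times d$ factors are updated in a turnstile stream. For two factors, only one of which is updated, Song, Xie and Zhou gave an approximate $\ell_2$ sampler with $O(nd)$ space and $O(n)$ update time. In their model we give a perfect sampler with $\tilde O(d^2)$ bits and polylogarithmic update time. When both factors and $x$ are updated, we show that $\tilde\Theta(d\sqrt n+d^2)$ bits are necessary and sufficient. More generally, for all fixed $p>0$, $q\ge2$ and all $d>q$, perfect $\ell_p$ sampling takes $\tilde\Theta(d\,n^{1-\min\{1/q,\,2/p\}}+d^q)$ bits. For $p\le2$ we determine the whole trade-off between space and total variation error, up to logarithmic factors.

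## 1 Introduction

The linear attention matrix $A_1XA_2^\top$ has $n^2$ entries, but it is specified by two $n\times d$ matrices and a $d\times d$ weight matrix. Its vectorization is $(A_1\otimes A_2)x$, where $x=\mathrm{vec}(X)$. Song, Xie and Zhou [SXZ26] proposed to locate its important entries by sampling from this vector in a stream. Their tensor sampler (Lemma 7.4 and Theorem 7.6 of the arXiv version) has relative error $1\pm\epsilon$, and it requires $x$ and one factor to stay fixed. It takes $O(n)$ time per update and $O(nd)$ space, which is enough to store the factors outright. We know of no later improvement. This leads to the question:

> *How much of the factors must be remembered in order to sample from their product?*

**Tensor samplers.** We treat every fixed order $q$ and every fixed exponent $p>0$.

**Definition 1.1 (Tensor sampler).** Let $Y=(A_1\otimes\cdots\otimes A_q)x$, with entries indexed by $i\in[n]^q$. An *$\eta$-sampler* outputs an index or FAIL. After any fixed stream with $Y\neq0$, its output is within total variation distance $\eta$ of the distribution $|Y_i|^p/\|Y\|_p^p$. It is *perfect* if $\eta=n^{-C}$ for an arbitrarily large constant $C$.

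Put $\theta=\min\{1,2/p\}$ and $K=\min\{n,1/\eta\}$. We prove the following.

- When all factors and $x$ are updated, there is an $\eta$-sampler with polylogarithmic update time that stores $x$ and
$$\tilde O\big(d\,n^{1-\theta}K^{\max\{0,\,\theta-1/q\}}\big)$$
further bits (Theorem 4.13). It needs no random oracle.
- For $q\ge2$, $d>q$ and $\eta$ below a small constant, every $\eta$-sampler needs $\Omega(dK^{1-1/q})$ bits, even if $x$ is fixed (Theorem 5.2). With Lemma 5.4, this shows that the upper bound is optimal up to logarithmic factors in each of these cases:
  1. $p\le2$ or $p\ge2q$, for every such $\eta$;
  2. $\eta\le1/n$, for every $p$.
- For $p=2$, a fixed factor can be compressed to $\tilde O(d^2)$ bits. The exponent of $n$ then depends only on the number of factors that are updated (Theorem 6.1).

For $\ell_2$ sampling from $A_1XA_2^\top$, the bounds are as follows.

| | Updated | Guarantee | Space | Update time |
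|---|---|---|---|---|
| [SXZ26] | $A_1$ | relative error $1\pm\epsilon$ | $O(nd)$ | $O(n)$ |
| This paper | $A_1,X$ | perfect | $\tilde O(d^2)$ | $\tilde O(1)$ |
| This paper | $A_1,A_2,X$ | perfect | $\tilde\Theta(d\sqrt n+d^2)$ | $\tilde O(1)$ |
| This paper | $A_1,A_2,X$ | error $\eta\ge1/n$ | $\tilde\Theta(d/\sqrt\eta+d^2)$ | $\tilde O(1)$ |

**Hardness of two updating factors.** For a single vector, perfect $\ell_2$ sampling takes polylogarithmic space [JW21]. For a product it does not, even when $d=3$. The obstacle is a light entry at the crossing of a heavy row and a heavy column. Such an entry may deserve probability about $1/n$, yet telling it from zero requires a specific bit of each factor. An $S$-bit memory holds both bits with probability about $(S/nd)^2$. The resulting lower bound also applies to the relative-error guarantee used in [SXZ26].

**Choosing the sampling rates.** Our sketch subsamples the rows of each factor at all geometric rates. Each entry of $Y$ needs its own vector of $q$ rates. These must be low enough to isolate the entry and high enough that no sampled row carries too much weight. We find them by a walk that halves one rate at a time. A martingale argument makes the inverse-probability weights exactly unbiased, however crude the estimates that guide the walk. An inequality between slice masses (Lemma 4.7) bounds the total weight and produces the exponent $1-1/q$.

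**Limitations.** Our query time is polynomial in $n$, and we do not optimize it. For $2<p<2q$ and intermediate values of $\eta$, our upper and lower bounds do not match.

## 2 Related Work

**On sampling.** Approximate $\ell_p$ samplers for vectors were developed in [MW10, AKO11, JST11]. Perfect samplers were given in [JW21] for $p\le2$ and in [WXZ25] for $p>2$. Polylogarithmic update time was obtained in [SWZ25] for $p<2$ and in [WZ26] for $p=2$. These samplers need updates to $Y$ itself, and translating an update of $A_1$ into updates of $Y$ requires access to $A_2$. The row samplers of [MRWZ20, MO24] sketch one matrix, multiply by another at query time, and return noisy rows. By Theorem 5.2, no composition of them gives a perfect sampler for two updating factors in $\mathrm{poly}(d,\log n)$ space.

**On tensors.** Sampling from Kronecker and Khatri–Rao products with access to the factors is studied in [DJS+19, WZa22, BMM+23]. Section 6 uses leverage scores of the factors as in [DJS+19]. Swartworth and Woodruff [SW24] give $\ell_0$ samplers that apply quickly to explicitly given rank-one tensors, and they point out the difficulty of isolating an entry by random rectangles. Mode-by-mode sketches for norm estimation appear in [IM08, BCL+10, LWY21].

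**On sketching.** We borrow several tools:

- hashing [CCF04], and nested subsampling with inverse-probability weights [IW05, BO13];
- products of random signs [IM08, BCL+10];
- norm estimation by random scaling [AKO11];
- Ganguly's Taylor estimator [Gan15], a technique also used for perfect sampling in [WXZ25].

Lemma 4.8 controls partial expectations in the manner of [KV00]. Our main lower bound uses the decomposition into dense sources of [GLM+16, CDGS18], and it is related in spirit to the random access code bounds of [BRW08]. To our knowledge, the walk, the slice inequality and the hard instance are new.

**On theoretical attention.** Space bounds for approximating the output of softmax attention in a stream are given in [CFI+26]. That problem differs from sampling an entry of the score matrix.

**Organization.** Section 3 fixes notation and gives two probabilistic tools. Section 4 constructs the sampler, Section 5 proves the lower bounds, and Section 6 treats fixed factors.

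## 3 Preliminaries

The parameters $p$ and $q$ are constants, $n$ is sufficiently large, and $d\le\mathrm{poly}(n)$. A turnstile update adds an integer to one entry, and all entries remain integers of magnitude at most $\mathrm{poly}(n)$. The notation $\tilde O$ hides powers of $\log n$.

We fix an even integer $g=\Theta(\log n)$. "With high probability" (whp) means with probability $1-n^{-c}$. Here and below, $c$ can be made any constant by enlarging the constant in $g$. We take union bounds over polynomially many such events without comment.

Write $y_i=|Y_i|^p$ and $M=\sum_i y_i$. The $q$ coordinates of an index are its *modes*. For $J\subseteq[q]$, the *slice mass* is
$$m_J(i)=\sum_{j:\ j_k=i_k\text{ for all }k\notin J}y_j .$$
Thus $m_\emptyset(i)=y_i$ and $m_{[q]}(i)=M$. The quantity $m_J(i)$ does not depend on the coordinates $i_J$. For $k\notin J$, summing it over $i_k$ gives $m_{J\cup\{k\}}(i)$. We write $Y_B$ for $Y$ with all entries outside $B$ set to zero.

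**Lemma 3.1.** Let $S$ be a sum of $g$-wise independent variables $X_j\in[0,U]$, with $\mathbb E S\le\mu$. Then $\Pr[S>2(\mu+gU)]\le2^{-g}$.

*Proof.* In computing $\mathbb ES^g$ we may assume full independence. For $a\ge0$ and $r\ge1$,
$$\mathbb E(S+a)^r\le a\,\mathbb E(S+a)^{r-1}+\sum_j\mathbb EX_j\cdot\mathbb E(S-X_j+U+a)^{r-1}\le(a+\mu)\,\mathbb E(S+a+U)^{r-1}.$$
Iterating gives $\mathbb ES^g\le(\mu+gU)^g$. Now apply Markov's inequality. ∎

**Lemma 3.2.** Let $\sigma_1,\dots,\sigma_q:[n]\to\{\pm1\}$ be independent random sign functions, each $g$-wise independent, and let $\xi(j)=\prod_k\sigma_k(j_k)$. For every tensor $Z$ and even $r\le g$,
$$\mathbb E[\xi(i)\langle\xi,Z\rangle]=Z_i,\qquad \mathbb E\langle\xi,Z\rangle^2=\|Z\|_2^2,\qquad \|\langle\xi,Z\rangle\|_{L^r}\le r^{q/2}\|Z\|_2 .$$
Consequently, $O(g)$ independent measurements $\langle\xi,Z\rangle$ give an estimate that lies in $[\|Z\|_2,2\|Z\|_2]$ whp.

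*Proof.* The identities hold because $\mathbb E\,\xi(i)\xi(j)=\mathbf 1[i=j]$. For random coefficients $a_j$ independent of $\sigma$, the Khintchine and Minkowski inequalities give
$$\Big\|\sum_j\sigma(j)a_j\Big\|_{L^r}\le\sqrt r\Big(\sum_j\|a_j\|_{L^r}^2\Big)^{1/2}.\tag{1}$$
Apply this once in each mode. The estimate is obtained from a median of means of squared measurements, whose variance is bounded by the case $r=4$. ∎

## 4 $\ell_p$ Sampler Upper Bound with All Factors Updating

In this section $q\ge1$, and $K\in[1,n]$ is a free parameter. Set
$$s=n^{1-\theta}K^{\max\{0,\,\theta-1/q\}},\qquad L=\lceil\log_2n\rceil,$$
and let $b$ be the least power of two with $b\ge16(s+g)$.

Let $\nu(\ell)=8/(b2^\ell)$ if this number is at least $1/n$, and let $\nu(\ell)=0$ otherwise. Put $\tau(\ell)=n^{1-\theta}\nu(\ell)$. Then
$$\tau(L)=0,\qquad \tau(\ell)\le2^{-\ell}K^{-\max\{0,\,\theta-1/q\}},\qquad \tau(\ell)>0\implies\tau(\ell)\ge n^{-\theta}.\tag{2}$$
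For a level vector $\ell\in\{0,\dots,L\}^q$, we write $\tau^D=\prod_{k\in D}\tau(\ell_k)$ and $|\ell|=\sum_k\ell_k$.

### 4.1 The sketch

**Definition 4.1 (Table).** A *table* for a factor $A$ uses the following mutually independent functions on $[n]$, each of them uniform and $g$-wise independent:

- survival bits $\kappa_1,\dots,\kappa_L$, with values in $\{0,1\}$;
- hash functions $h_1,\dots,h_g$, with values in $[b]$;
- $R$ *test* sign functions and $R$ *value* sign functions, for a sufficiently large $R=\tilde O(1)$.

The *level* $\lambda(j)$ is the largest $\ell\le L$ with $\kappa_1(j)=\dots=\kappa_\ell(j)=1$. For every $0\le\ell\le L$, $r\in[g]$, $v\in[b]$ and sign function $\sigma$, the table stores the row vector
$$\sum_{j:\ \lambda(j)\ge\ell,\ h_r(j)=v}\sigma(j)A_{j,*}.$$

The levels are $g$-wise independent, with $\Pr[\lambda(j)\ge\ell]=2^{-\ell}$ and $\mathbb E2^{\lambda(j)}\le L+1$.

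The *sketch* has one *main* table and $g$ *auxiliary* tables for each factor, all independent. Including its random seeds, it takes $\tilde O(ds)$ bits. An update takes $\tilde O(1)$ time. The sketch does not depend on $x$.

In a single table, define
$$B(i,\ell,r)=\{i\}\cup\{j:\lambda(j)\ge\ell,\ h_r(j)=h_r(i)\}.$$
This is a stored bucket whenever $\lambda(i)\ge\ell$.

**Lemma 4.2 (Isolation).** Fix $i\in[n]$, a level $\ell$, and weights $w_j\ge0$. Whp some $r\in[g]$ satisfies
$$\sum_{j\in B(i,\ell,r)}w_j\le w_i+\nu(\ell)\sum_{j\ne i}w_j .$$

*Proof.* Let $\nu'=8/(b2^\ell)$ and $t=\nu'\sum_{j\ne i}w_j$. We may assume $t>0$. For $j\ne i$, put $X_j=\min\{1,w_j/t\}\mathbf 1[\lambda(j)\ge\ell]$. The expected sum is at most $b/8$, so Lemma 3.1 gives $\sum_jX_j\le b/2$ whp.

Fix levels for which this holds. For each $r$, the sum of the $X_j$ with $h_r(j)=h_r(i)$ has mean at most $1/2$. It is therefore below $1$ with probability at least $1/2$, and in that case the total weight of $B(i,\ell,r)\setminus\{i\}$ is below $t$. The $g$ hash functions are independent, so whp this happens for some $r$.

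This proves the lemma when $\nu'\ge1/n$. When $\nu'<1/n$, apply the same argument with all weights equal to $1$. It gives an $r$ with $B(i,\ell,r)=\{i\}$. ∎

Now choose one table in each mode. For $i\in[n]^q$, a level vector $\ell$, and $r\in[g]^q$, consider the *box* $B=\prod_kB_k(i_k,\ell_k,r_k)$. We say that $i$ *survives* at $\ell$ if $\lambda_k(i_k)\ge\ell_k$ for all $k$.

Let $\xi_t$ be the product of the $t$-th sign functions of the chosen tables. If $i$ survives, we can compute $\langle\xi_t,Y_B\rangle$: it is the inner product of $x$ with the tensor product of $q$ stored rows.

Estimate $\|Y_B\|_2$ by Lemma 3.2, using the test signs. Let $B^*(i,\ell)$ be the box with the smallest estimate over $r\in[g]^q$. Let $e(i,\ell)$ be that estimate raised to the power $p\theta=\min\{p,2\}$. These objects are defined for all $(i,\ell)$, and they are computable when $i$ survives.

**Lemma 4.3 (Box estimates).** Whp, for all choices of tables and all $i,\ell$,
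$$y_i^\theta\le\|Y_{B^*(i,\ell)}\|_2^{p\theta}\le e(i,\ell)\le4\sum_{D\subseteq[q]}\tau^Dm_D(i)^\theta .$$

*Proof.* The boxes are independent of the signs, so all norm estimates are correct whp. This gives the first two inequalities. Since $p\theta\le2$, we have $\|Y_B\|_2^{p\theta}\le\sum_{j\in B}y_j^\theta$. It therefore suffices to find one box on which this sum is at most $\sum_D\tau^Dm_D(i)^\theta$.

Let $f_k(j)$ equal $1$ for $j=i_k$ and $\nu(\ell_k)$ otherwise. Start from $\sum_jy_j^\theta\prod_kf_k(j_k)$. For $k=1,\dots,q$ in turn, Lemma 4.2 lets us replace $f_k$ by the indicator of some $B_k(i_k,\ell_k,r_k)$ without increasing the sum. The lemma applies because the coefficients of $f_k$ depend only on the tables of earlier modes.

Finally, split the starting sum according to the set $D$ of modes in which $j$ differs from $i$. Each part has at most $n^{|D|}$ terms. By Hölder's inequality it is at most
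$$\prod_{k\in D}\nu(\ell_k)\cdot n^{(1-\theta)|D|}\,m_D(i)^\theta=\tau^Dm_D(i)^\theta .\qquad∎$$

### 4.2 Estimating slice masses

**Lemma 4.4.** There are $\Lambda=O(\log^qn)$ and estimates $u_J(i,\ell)\ge0$ such that whp, for all $J,i,\ell$,
$$m_J(i)^\theta\le u_J(i,\ell)\le\Lambda\sum_{D\subseteq[q]\setminus J}\tau^Dm_{J\cup D}(i)^\theta .\tag{3}$$
The estimates are computable when $i$ survives at $\ell$ in the main tables, and $u_\emptyset$ is the estimate $e$ for those tables. They do not depend on the value signs, or on the survival functions beyond level $\ell_k$ in the main table of mode $k$.

*Proof.* The case $J=\emptyset$ is Lemma 4.3. Let $J\neq\emptyset$ and $a\in[g]$. Use the $a$-th auxiliary tables in the modes of $J$, with levels $\lambda_k^a$, and use the main tables in the other modes.

For $j$ that agrees with $i$ outside $J$, obtain $\ell^j$ from $\ell$ by replacing $\ell_k$ with $\lambda^a_k(j_k)$ for each $k\in J$. If $i$ survives at $\ell$ in the main tables, then $j$ survives at $\ell^j$ in the chosen tables. For $I\subseteq J$, put $P_I(j)=\prod_{k\in I}2^{\lambda_k^a(j_k)}$. With $\alpha=1/(40q)$, define
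$$v_a=\max_jP_J(j)^\theta e(j,\ell^j),\qquad u_J=\alpha^{-q}\,\mathrm{median}_a\,v_a .$$

*Lower bound.* We claim that for weights $w_1,\dots,w_n\ge0$ with sum $w$, some $t$ has $2^{\lambda(t)}w_t\ge\alpha w$ with probability at least $1-4\alpha$. This is clear if some $w_t\ge\alpha w$. Otherwise, the indices with $w_t\ge\alpha w/n$ carry at least half of the weight, and each of them qualifies with probability at least $w_t/(2\alpha w)$. The expected number that qualify is at least $1/(4\alpha)$, and Chebyshev's inequality proves the claim.

Apply the claim to the slice masses in the modes of $J$, fixing one coordinate at a time. With probability at least $9/10$, we obtain $j$ with $P_J(j)y_j\ge\alpha^qm_J(i)$. Lemma 4.3 then gives $v_a\ge\alpha^qm_J(i)^\theta$.

*Upper bound.* By (2), $\tau(\lambda)2^{\theta\lambda}\le1$. So Lemma 4.3 gives
$$v_a\le4\sum_{D\subseteq[q]}\tau^{D\setminus J}\max_j\big(P_{J\setminus D}(j)\,m_D(j)\big)^\theta .$$
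The product in parentheses depends on $j$ only through $j_{J\setminus D}$. Its sum over these coordinates has mean at most $(L+1)^qm_{J\cup D}(i)$. By Markov's inequality, with probability at least $9/10$, all $2^q$ sums are at most $10\cdot2^q$ times these bounds. In that case $\alpha^{-q}v_a$ satisfies the upper bound in (3).

Both events of probability $9/10$ depend only on the levels of the $a$-th auxiliary tables. Hence whp both hold for a majority of the indices $a$. ∎

### 4.3 Choosing the levels

From now on, $\lambda_k$ and $\kappa_{k,t}$ refer to the main tables. Let $\Gamma=2^{q+1}\Lambda$.

**Algorithm 1 (The walk of an index $i$).** Start at $\ell=0$ and repeat:

1. For each $J\subseteq[q]$, compute the score $\Gamma^{|J|}\tau^Ju_J(i,\ell)$.
2. If $\emptyset$ attains the maximum score, *accept*: return $H_i=2^{|\ell|}$ and the box $B^*(i,\ell)$.
3. Otherwise, take the first set $J$ of maximum score, let $k=\max J$, and increase $\ell_k$ by one.
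4. If $\kappa_{k,\ell_k}(i_k)=0$, return $H_i=0$.

The set $J$ in step 3 has positive score, so $\tau^J>0$. By (2), no level ever exceeds $L$. In particular, $H_i\le(2n)^q$.

**Lemma 4.5.** $\mathbb EH_i=1$ for every $i$.

*Proof.* Fix all randomness except the survival functions of the main tables. Reveal the whole function $\kappa_{k,t}$ at the moment when $\ell_k$ becomes $t$. By Lemma 4.4, steps 1–3 depend only on functions already revealed. The bit in step 4 is therefore uniform given the past. So $2^{|\ell|}\mathbf 1[i\text{ survives at }\ell]$ is a martingale that starts at $1$ and stops at $H_i$ within $qL$ steps. ∎

For $y_i>0$, define the deterministic quantities
$$\rho_k(i)=\sum_{J\subseteq[k-1]}\frac{m_{J\cup\{k\}}(i)}{m_J(i)},\qquad \bar\rho_k=\min\{\rho_k,n\},\qquad \beta_k=\min\{\bar\rho_k,K\}^{1/q}\max\{1,\bar\rho_k/K\}.$$
All three are at least $1$.

**Lemma 4.6.** Suppose the conclusions of Lemmas 4.3 and 4.4 hold, and the walk of $i$ accepts at $\ell$ with box $B$. Then $\|Y_B\|_2\le(2\Lambda)^{1/(p\theta)}|Y_i|$. If $y_i>0$, then also $2^{\ell_k}\le4\Lambda\Gamma\beta_k(i)$ for every $k$.

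*Proof.* Consider any step of the walk, and let $J$ be the selected maximizer, possibly $\emptyset$. Then $\tau^J>0$. For nonempty $D$ disjoint from $J$, (3) and maximality give
$$\tau^Dm_{J\cup D}^\theta\le\tau^Du_{J\cup D}\le u_J/\Gamma.$$
Substituting this into the upper bound in (3) gives $u_J\le\Lambda m_J^\theta+u_J/2$. Hence
$$u_J\le2\Lambda m_J^\theta .\tag{4}$$
For $J=\emptyset$, this and Lemma 4.3 prove the first claim.

Now suppose the step raises mode $k=\max J$ from level $t$ to level $t+1$. Comparing the scores of $J$ and $J\setminus\{k\}$, and using (3) and (4), we get
$$m_{J\setminus\{k\}}^\theta\le u_{J\setminus\{k\}}\le\Gamma\tau(t)u_J\le2\Lambda\Gamma\tau(t)m_J^\theta .$$
Since $J\setminus\{k\}\subseteq[k-1]$, this gives $1/\tau(t)\le2\Lambda\Gamma\rho_k^\theta$. By (2) we also have $1/\tau(t)\le n^\theta$. The upper bound on $\tau(t)$ in (2) now yields
$$2^{t+1}\le4\Lambda\Gamma\cdot\bar\rho_k^{\,\theta}K^{-\max\{0,\,\theta-1/q\}} .$$

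It remains to check that $\bar\rho_k^{\,\theta}K^{-\max\{0,\theta-1/q\}}\le\beta_k$. If $\theta\le1/q$, the left side is at most $\bar\rho_k^{1/q}\le\beta_k$. If $\theta>1/q$, it equals $K^{1/q}(\bar\rho_k/K)^\theta$. This is at most $\bar\rho_k^{1/q}$ when $\bar\rho_k\le K$, and at most $K^{1/q}\bar\rho_k/K$ otherwise. ∎

### 4.4 Bounding the total weight

For $y_i>0$, let $c_k(i)=m_{[k]}(i)/m_{[k-1]}(i)\ge1$. This ratio depends only on $i_k,\dots,i_q$. Define
$$G=\{i:\ y_i>0\text{ and }\bar\rho_k(i)\le Kc_k(i)\text{ for all }k\}.$$
Let $\varepsilon_K=q2^q/K$ for $K<n$, and let $\varepsilon_n=0$.

**Lemma 4.7 (Slice inequality).** We have $\sum_{i\notin G}y_i\le\varepsilon_KM$. Moreover, for every $F\subseteq[q]$ and $z\in[n]^F$,
$$\sum_{i\in G:\ i_F=z}y_i\prod_{k\in F}\beta_k(i)\le q2^qM .$$

*Proof.* Throughout, we omit terms whose slice has zero mass. For fixed $i_k,\dots,i_q$, we claim that
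$$\sum_{i_1,\dots,i_{k-1}}y_i\rho_k(i)\le2^qm_{[k]}(i).\tag{5}$$
Indeed, for $J\subseteq[k-1]$ the ratio $m_{J\cup\{k\}}/m_J$ does not depend on $i_J$. So summing $y_i\,m_{J\cup\{k\}}/m_J$ over $i_J$ gives at most $m_{J\cup\{k\}}$. Summing that over $i_{[k-1]\setminus J}$ gives $m_{[k]}$.

Divide (5) by $c_k$ and sum over $i_k,\dots,i_q$. This gives $\sum_iy_i\rho_k/c_k\le2^qM$, and the first claim follows for $K<n$ by Markov's inequality. For $K=n$, the set $G$ is the whole support of $y$.

The second claim is trivial for $F=\emptyset$. For $F\ne\emptyset$ and $i\in G$, we show that
$$\prod_{k\in F}\beta_k\le\sum_{h\in F}\rho_h\prod_{k\in F,\ k>h}c_k .\tag{6}$$
If $\bar\rho_k\le K$ for all $k\in F$, the left side is $\prod_{k\in F}\bar\rho_k^{1/q}\le\max_{h\in F}\rho_h$. Otherwise, let $h$ be the least element of $F$ with $\bar\rho_h>K$. Since $i\in G$, the left side is then at most
$$K^{|F|/q}\cdot\frac{\rho_h}{K}\prod_{k\in F,\ k>h}\max\{1,\bar\rho_k/K\}\le\rho_h\prod_{k\in F,\ k>h}c_k .$$

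Now multiply the $h$-th term of (6) by $y_i$. Sum over all $i_1,\dots,i_{h-1}$, dropping the constraints on these coordinates and the constraint $i\in G$. By (5), the result is at most
$$2^qm_{[h]}\prod_{k\in F,\ k>h}c_k.$$
Next process $k=h+1,\dots,q$ in order.

- If $k\in F$, the factor $c_k$ turns $m_{[k-1]}$ into $m_{[k]}$.
- If $k\notin F$, summing over $i_k$ does the same, because the remaining ratios do not depend on $i_k$.

We end with $2^qm_{[q]}=2^qM$. There are at most $q$ choices of $h$. ∎

**Lemma 4.8.** Whp, $\sum_{i\in G}y_iH_i=\tilde O(M)$.

*Proof.* Let $X_k(i)=\min\{2^{\lambda_k(i_k)},\beta_k(i)\}$. By Lemma 4.6, whp $H_i\le(4\Lambda\Gamma)^q\prod_kX_k(i)$ for all $i\in G$. For $0\le h\le q$, $F\subseteq\{h+1,\dots,q\}$ and $z\in[n]^F$, put
$$S_h(F,z)=\sum_{i\in G:\ i_F=z}y_i\prod_{k\le h}X_k(i)\prod_{k\in F}\beta_k(i),\qquad U_h=\max_{F,z}S_h(F,z).$$
Lemma 4.7 says that $U_0\le q2^qM$.

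Condition on $\lambda_1,\dots,\lambda_{h-1}$, and split $S_h(F,z)$ according to the value $j$ of $i_h$. The $j$-th part depends only on $\lambda_h(j)$, and it is at most $S_{h-1}(F\cup\{h\},(z,j))\le U_{h-1}$. The expected sum of the parts is at most $(L+1)S_{h-1}(F,z)\le(L+1)U_{h-1}$.

By Lemma 3.1, whp $U_h\le2(L+1+g)U_{h-1}$. Therefore $U_q=\tilde O(M)$, as required. ∎

### 4.5 From weights to samples

**Lemma 4.9 (Taylor estimator).** Let $B\ni i$ be a fixed stored box with $\|Y_B\|_2\le(2\Lambda)^{1/(p\theta)}|Y_i|$. The value signs give an estimate $\Phi_i\ge0$ such that the event $\mathcal T_i=\{y_i/2\le\Phi_i\le2y_i\}$ holds whp, and
$$\mathbb E[\Phi_i\mathbf 1_{\mathcal T_i}]=(1\pm n^{-c})y_i.$$

*Proof.* Split the value signs into $g+1$ blocks of size $R_0$. Let $Z_0,\dots,Z_g$ be the block averages of $\xi_t(i)\langle\xi_t,Y_B\rangle$. These are independent and have mean $Y_i$. If $Z_0=0$, set $\Phi_i=0$. Otherwise, let $\Phi_i$ be the positive part of
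$$\Psi=|Z_0|^p\sum_{a=0}^g\binom pa\prod_{t=1}^a\Big(\frac{Z_t}{Z_0}-1\Big).$$

If $Y_i=0$, then $Y_B=0$ and $\Phi_i=0$. So assume $Y_i\ne0$, and let $\gamma>0$ be a small constant depending on $p$. Symmetrization, (1) and Lemma 3.2 give
$$\|Z_t-Y_i\|_{L^g}\le4g^{(q+1)/2}R_0^{-1/2}\|Y_B\|_2\le\gamma|Y_i|/2$$
for a suitable $R_0=\tilde O(1)$. Call $Z_t$ *good* if $|Z_t-Y_i|\le\gamma|Y_i|$. Each $Z_t$ is good except with probability $2^{-g}$. The coefficients $\binom pa$ are bounded by a constant depending on $p$. Hence $\Psi\in[y_i/2,2y_i]$ when all the $Z_t$ are good.

Condition on a good $Z_0$. By independence and the binomial series,
$$\mathbb E\Psi=|Z_0|^p\sum_{a=0}^g\binom pa\Big(\frac{Y_i}{Z_0}-1\Big)^a=(1\pm O(2^{-g}))\,y_i .$$
Each factor $Z_t/Z_0-1$ has $L^2$ norm at most $3\gamma$, so $\|\Psi\|_{L^2}=O(y_i)$. By Cauchy–Schwarz, restricting to $\mathcal T_i$ changes the mean by $O(y_i\sqrt{g2^{-g}})$. Finally, the case of a bad $Z_0$ affects $\mathbb E[\Phi_i\mathbf 1_{\mathcal T_i}]$ by $O(2^{-g}y_i)$. ∎

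**Definition 4.10.** A random vector $W\ge0$ is an *$\varepsilon$-weighting* of $y$ if there are a deterministic set $G$, a known bound $Q=\tilde O(1)$, and a random vector $W^*\ge0$ that equals $W$ whp, such that
$$\sum_{i\notin G}y_i\le\varepsilon M,\qquad \mathbb EW_i^*=(1\pm n^{-c})y_i\ \text{ for all }i,\qquad \sum_{i\in G}W_i^*\le QM\ \text{ always}.$$

**Lemma 4.11.** Set $W_i=H_i\Phi_i$ if the walk of $i$ accepts, and $W_i=0$ otherwise. Then $W$ is an $\varepsilon_K$-weighting of $y$.

*Proof.* Let $\mathcal E$ be the event that the conclusions of Lemmas 4.3, 4.4 and 4.8 hold. Put $W_i^*=W_i\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal T_i}$, with $W_i^*=0$ if the walk does not accept.

The event $\mathcal E$, the walks and their boxes are independent of the value signs. On $\mathcal E$, Lemma 4.6 lets us apply Lemma 4.9 to every accepted box. Hence $W^*=W$ whp, and
$$\mathbb EW_i^*=(1\pm n^{-c})\,y_i\,\mathbb E[H_i\mathbf 1_{\mathcal E}].$$
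By Lemma 4.5, the last expectation lies between $1-(2n)^q\Pr[\neg\mathcal E]$ and $1$. Since $W_i^*\le2y_iH_i\mathbf 1_{\mathcal E}$, Lemmas 4.7 and 4.8 give the other two conditions. ∎

**Lemma 4.12.** Let $M>0$ and $\varepsilon\le1/10$. From $\tilde O(1)$ independent copies of an $\varepsilon$-weighting, one can sample within total variation distance $4\varepsilon+n^{-c}$ of $y/M$.

*Proof.* We may analyze $W^*$ in place of $W$, since whp they agree in all copies.

We first estimate $M$. The sum $\sum_{i\in G}W_i^*$ has mean at least $M/2$ and variance at most $2QM^2$, while $\|W^*\|_1$ has mean at most $2M$. By the inequalities of Chebyshev and Markov, the average of $\|W^*\|_1$ over $\lceil256Q\rceil$ copies lies in $[M/4,16M]$ with probability at least $3/4$. Let $T$ be $8Q$ times the median of $g$ such averages. Whp $2QM\le T\le128QM$. Fix such a $T$.

A *trial* uses a fresh copy. If $\|W^*\|_1\le T$, it outputs $i$ with probability $W_i^*/T$. In all remaining cases it outputs nothing. Thus it outputs $i$ with probability $a_i/T$, where
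$$a_i=\mathbb E\big[W_i^*\,\mathbf 1[\|W^*\|_1\le T]\big].$$
If $\|W^*\|_1>T$, then at least half of the weight lies outside $G$. Therefore
$$\|a-y\|_1\le n^{-c}M+2\,\mathbb E\sum_{i\notin G}W_i^*\le(4\varepsilon+n^{-c})M .$$
So a trial succeeds with probability at least $1/(256Q)$. Given success, its output is within total variation distance $\|a-y\|_1/M$ of $y/M$. Return the first output among $O(Qg)$ trials. ∎

**Theorem 4.13 (Upper bound).** Fix $p>0$, $q\ge1$ and $C>0$. Let $n^{-C}\le\eta\le1/2$, and let $A_1,\dots,A_q$ and $x$ receive turnstile updates. There is an $\eta$-sampler that stores $x$ and
$$\tilde O\Big(d\,n^{1-\theta}\min\{n,1/\eta\}^{\max\{0,\,\theta-1/q\}}\Big)$$
further bits, where $\theta=\min\{1,2/p\}$. Its worst-case update time is $\tilde O(1)$, and its query time is $\mathrm{poly}(n)$.

*Proof.* Take $K=\min\{n,8q2^q/\eta\}$, so that $\varepsilon_K\le\eta/8$. Keep $\tilde O(1)$ independent sketches, and apply Lemmas 4.11 and 4.12.

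Each $W_i$ can be recomputed from the sketch and $x$ in polynomial time and $\tilde O(1)$ workspace. A trial therefore needs only two scans over the indices, and $W$ is never stored.

All measurements are integers of $O(\log n)$ bits. We evaluate the remaining expressions and the sampling probabilities to $O(\log n)$ significant bits. This changes only the constants in the analysis of the walk, and it adds $n^{-c}$ to the error. ∎

## 5 $\ell_p$ Sampler Lower Bound with All Factors Updating

We call $x$ *diagonal* if $Y=\sum_{t=1}^dA_1e_t\otimes\cdots\otimes A_qe_t$. For $q=2$, this means $Y=A_1A_2^\top$. We first recall the dense-source decomposition of [GLM+16, CDGS18], with a proof of the form that we need.

**Lemma 5.1.** Let $\Delta>0$. Every partition of $\{0,1\}^N$ into at most $2^S$ classes can be refined, after discarding at most a $2^{-\Delta}$ fraction of the cube, into cells with the following property. Each cell fixes a set $I$ of $O(S+\Delta)$ coordinates. On any set of at most $q$ coordinates outside $I$, the probabilities of any two patterns, for a uniform point of the cell, are within a factor of $4$.

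*Proof.* Define $\zeta>0$ by $2^{\zeta q}=1+2^{-q-1}$. Process each class as follows, for as long as its remainder $V$ has at least $2^{N-S-\Delta}$ points. Choose a maximal set $I$ on which some pattern has probability at least $2^{-(1-\zeta)|I|}$ in $V$. (The empty set qualifies.) Remove the points with this pattern, and make them a cell. The points left at the end form at most a $2^{-\Delta}$ fraction of the cube.

The size of a cell lies between $2^{N-S-\Delta-(1-\zeta)|I|}$ and $2^{N-|I|}$. Hence $|I|\le(S+\Delta)/\zeta$.

By maximality, every pattern on $t\le q$ coordinates outside $I$ has probability at most $2^{-(1-\zeta)t}\le2^{-t}(1+2^{-q-1})$ in the cell. These $2^t$ probabilities sum to $1$, so each is also at least $2^{-t}-2^{-q-1}\ge2^{-t-1}$. ∎

**Theorem 5.2 (Lower bound).** Fix $p>0$, $q\ge2$ and $a\in(0,1]$. Let $d>q$, let $x$ be fixed and diagonal, and let $\eta>0$ be below a sufficiently small constant. Suppose a one-pass algorithm has the following properties whenever $Y\ne0$:

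1. it outputs each $i$ with probability at least $a\,y_i/M-\eta$;
2. it outputs each $i$ with $Y_i=0$ with probability at most $\eta$.

Then it uses $\Omega\big(d\min\{n,1/\eta\}^{1-1/q}\big)$ bits.

Every $\eta$-sampler has both properties. So does every sampler with constant relative error, constant failure probability, and additive error $\eta$ per entry.

*Proof.* Let $S$ be the space used, and set
$$w=\Big\lfloor\frac{d-1}q\Big\rfloor,\qquad m=\min\Big\{n-1,\Big\lfloor\frac{a}{20q2^{q+1}\eta}\Big\rfloor\Big\},\qquad\gamma=\frac{a}{q2^{q+1}m}\ge20\eta .$$
Reserve $q$ disjoint groups of $w$ columns, and one extra column.

*The instance.* Alice has a uniform string $z$ of $qmw$ bits, viewed as $q$ blocks of shape $m\times w$. She writes block $k$ into the first $m$ rows of group $k$ of $A_k$, and she writes ones into row $n$ of that group. She then passes the memory state to Bob.

Bob independently picks a uniform position $v_k=(i_k,t_k)$ in each block, where $t_k$ is a column of group $k$. For all $k'\ne k$, he sets entry $(i_{k'},t_k)$ of $A_{k'}$ to $1$. In the extra column, he sets row $i_1$ of $A_1$ to $-(q-1)$, and row $i_k$ of $A_k$ to $1$ for each $k\ge2$.

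At the index $i=(i_1,\dots,i_q)$ we now have
$$Y_i=z_{v_1}+\dots+z_{v_q}-(q-1).$$
Every other entry of $Y$ is $0$ or $1$, and the number of ones among them lies between $1$ and $qm$. Let $\mathcal O$ be the event that the output is $i$. We compare two cases.

- Let $\mathcal A$ be the event that all $q$ bits $z_{v_k}$ equal $1$. Then $y_i/M\ge1/(2qm)$, so $\Pr[\mathcal O\cap\mathcal A]\ge\gamma-\eta$.
- Let $\mathcal B$ be the event that exactly one of these bits equals $0$. Then $Y_i=0$, so $\Pr[\mathcal O\cap\mathcal B]\le\eta$.

*The comparison.* Fix the coins of the algorithm. Apply Lemma 5.1, with $\Delta=\log_2(4/\gamma)$, to the partition of the strings $z$ by memory state. Let $P=O(S+\Delta)$ bound the number of fixed coordinates in a cell. Since $v$ is independent of $z$, the probability that all $q$ positions are fixed in the cell of $z$ is at most $(P/mw)^q$.

Now condition on a cell and on a tuple $v$ for which some $v_k$ is not fixed. The output is then determined. Flipping the bit at $v_k$ turns the all-ones pattern into a pattern in $\mathcal B$. By Lemma 5.1, $\mathcal A$ is therefore at most four times as likely as $\mathcal B$. Averaging over cells, tuples and coins gives
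$$\gamma-\eta\le\Pr[\mathcal O\cap\mathcal A]\le2^{-\Delta}+(P/mw)^q+4\Pr[\mathcal O\cap\mathcal B]\le\gamma/4+(P/mw)^q+4\eta .$$
Thus $P\ge mw(\gamma/2)^{1/q}=\Omega(dm^{1-1/q})$. Since $\Delta=O(\log m)$ and $m$ exceeds a large constant, the same bound holds for $S$. ∎

The remaining terms come from standard reductions, for which we use two communication bounds.

**Theorem 5.3 ([KNR99], [Gro09]).** The following hold for randomized protocols with sufficiently small constant error.

1. If Alice has $N$ bits and Bob must recover one of them, whose position Alice does not know, then a one-way protocol needs $\Omega(N)$ bits.
2. Suppose $t$ players hold subsets of $[N]$ that are either pairwise disjoint, or all share one element and are otherwise disjoint. Deciding which case holds needs $\Omega(N/t)$ bits in total.

**Lemma 5.4.** Let $q\ge2$, $d\ge2$ and $\eta\le1/10$. If $x$ is updated, an $\eta$-sampler needs $\Omega(d^q)$ bits. If $p>2$, it needs $\Omega(dn^{1-2/p}/\log n)$ bits, even for fixed diagonal $x$.

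*Proof.* For the first claim, Alice writes her bits into the entries of $x$ indexed by $[d-1]^q$, and she sets $x_{(d,\dots,d)}=1$. To read $x_{(t_1,\dots,t_q)}$, Bob sets $A_k=e_1e_{t_k}^\top+e_2e_d^\top$ for each $k$. The target probability of $(1,\dots,1)$ is $1/2$ if the bit is $1$, and $0$ otherwise. A constant number of independent samplers recovers the bit, so Theorem 5.3(1) applies.

For the second claim, let $t=\lceil2(9n)^{1/p}\rceil$ players hold subsets of $[n]\times[d]$. They pass the memory state along and make $A_1$ the all-ones matrix plus the sum of their indicator matrices. The last player can sample from any column $j$ of $A_1$, by copying the state and setting every other factor to $e_1e_j^\top$.

In the disjoint case, every entry of every column has target probability at most $2^p/n$. In the other case, one entry has target probability at least $9/10$ in its column. Run $O(\log n)$ independent samplers, and test whether some column has an index that occurs in a majority of its samples. This distinguishes the two cases whp. If one sampler uses $S$ bits, Theorem 5.3(2) gives $tS\log n=\Omega(nd/t)$. ∎

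Combining Theorem 4.13, Theorem 5.2 and Lemma 5.4 gives the characterization.

**Corollary 5.5.** Let $q\ge2$ and $d>q$, and let all factors and $x$ be updated. For every fixed $p>0$, perfect $\ell_p$ sampling has space complexity
$$\tilde\Theta\big(d\,n^{1-\min\{1/q,\,2/p\}}+d^q\big).$$
For $p\le2$ and $\eta$ between $1/\mathrm{poly}(n)$ and a small constant, $\eta$-sampling has space complexity
$$\tilde\Theta\big(d\min\{n,1/\eta\}^{1-1/q}+d^q\big).$$

## 6 The Tensor Problem with Fixed Factors

We now return to the model of [SXZ26], in which some factors are fixed. We read the fixed factors in an offline preprocessing step. Everything retained from them counts toward the space.

**Theorem 6.1.** Let $p=2$ and $n^{-C}\le\eta\le1/2$. Suppose that only $A_1,\dots,A_f$, with $f\ge1$, and possibly $x$ are updated. There is an $\eta$-sampler with $\tilde O(1)$ update time that stores $x$ and
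$$\tilde O\big(d\min\{n,1/\eta\}^{1-1/f}+d^2\big)$$
further bits. In particular, for $q=2$ and $f=1$ there is a perfect sampler that uses $\tilde O(d^2)$ bits in total.

*Proof.* The leverage scores $\chi_j\in[0,1]$ of a matrix $A$ satisfy $\sum_j\chi_j\le d$ and $(Av)_j^2\le\chi_j\|Av\|_2^2$ for all $v$. For each fixed factor, round $\max\{\chi_j,1/n\}$ up to a power of two $\pi_j$. Keep row $j$, together with $j$ and $\pi_j$, independently with probability $\pi_j$. By Lemma 3.1, whp $O(d+\log n)$ rows are kept, and we declare failure otherwise.

Let $z$ be a tuple of row indices of the fixed factors. Let $\omega_z$ be the product of the inverse probabilities of its rows if all of them are kept, and $0$ otherwise. Then $\mathbb E\omega_z=1$ and $\omega_z\le n^q$. Write $M_z=\|Y_{*,z}\|_2^2$. We claim that whp
$$\sum_z\omega_zM_z\le(2+2g)^qM.\tag{7}$$
To see this, process the fixed modes one at a time, scaling kept rows by $\pi_j^{-1/2}$ and zeroing the others. Before mode $k$ is processed, every fiber in that mode lies in the column space of $A_k$. So row $j$ carries at most a $\chi_j$ fraction of the current squared norm. Lemma 3.1, with $\mu$ and $U$ both equal to that squared norm, shows that whp it grows by a factor of at most $2+2g$. This proves (7).

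Each slice $Y_{*,z}$ has the form $(A_1\otimes\cdots\otimes A_f)x^z$, where $x^z$ is computed from $x$ and the rows indexed by $z$. Maintain the sketch of Section 4 for order $f$, with $K=\min\{n,8f2^f/\eta\}$. That sketch does not depend on $x^z$. So by Lemma 4.11 it defines an $(\eta/8)$-weighting $W^z$ of every slice.

Set $W_{i,z}=\omega_zW_i^z$. This is computable, because only kept tuples have $\omega_z\ne0$. Let $W^*_{i,z}$ be $\omega_z(W^z)_i^*$ times the indicator that (7) holds and no failure was declared. The row sample is independent of the sketch and $\omega_z\le n^q$, so $\mathbb EW_{i,z}^*=(1\pm n^{-c})y_{i,z}$.

Take $G$ to be the union of the sets $G$ of the slices. The mass outside $G$ is at most $\eta M/8$, and by (7) the weight of $W^*$ on $G$ is always $\tilde O(M)$. Thus $W$ is an $(\eta/8)$-weighting of $y$. Apply Lemma 4.12 to independent copies of the whole construction. ∎

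For $f\ge2$, $d>f$ and small $\eta$, the first term is necessary. Take $x$ diagonal, and give each fixed factor a single nonzero row consisting of ones. The problem then becomes the order-$f$ problem of Theorem 5.2.

## 7 Conclusions

The cost of perfect $\ell_2$ sampling from a tensor product is governed by the number $f$ of factors that are updated. Up to logarithmic factors, the dependence on $n$ is $n^{1-1/f}$, and it can be attained with polylogarithmic update time.

Three questions remain open. The first is the exact trade-off for $2<p<2q$ when $\eta$ lies between $1/n$ and $1/\mathrm{polylog}(n)$. The second is whether the query time can be made nearly linear in the size of the sketch. The third is whether the powers of $\log n$, which grow with $q$ in our analysis, can be reduced.
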